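\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\x{\bm{x}}\def\y{\bm{y}}\def\z{\bm{z}}\def\uu{\bm{u}}\def\m{\bm{m}}
\def\nn{\bm{n}}\def\vv{\bm{v}}\def\ph{\bm{\phi}}\def\bxi{\bm{\xi}}
\def\G{\bm{G}}\def\I{\bm{I}}\def\OO{\bm{O}}
\def\D{\mathsf{D}}\def\E{\mathbb{E}}\def\PP{\mathbb{P}}\def\R{\mathbb{R}}
\def\N{\mathcal{N}}\def\HH{\mathcal{H}}\def\EE{\mathcal{E}}
\def\inj{\sigma^{\text{inject}}}\def\cond{\sigma^{\text{cond}}}

\title{Stochastic Plug-and-Play with a Fixed Noise Ratio\\ Can Be Exponentially Slower Than Reverse Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic plug-and-play (PnP) methods add fresh Gaussian noise before each denoiser call, in order to use a diffusion model without running its reverse process. Their theory guarantees stationarity, but does not say whether they inherit the generative power of the model. We show that in the worst case they do not. For every fixed bound $r$ on the ratio of conditioning noise to injected noise, we construct Gaussian-mixture priors for which any algorithm limited to such calls needs $e^{\Omega(n)}$ of them to fill an $n$-pixel hole with content of typical likelihood. Reverse diffusion needs $O(n\log^3 n)$ calls on the same priors. The bound holds for the exact minimum mean-square error (MMSE) denoiser, available at all noise levels with exponentially small round-off. If the denoiser is only required to be accurate in mean square, a worst-case bound of $e^{\Omega(n/r^8)}$ calls holds for all $r\le n^{1/8}/\log n$. For the task of Gaussian denoising, we locate the threshold at $r\asymp n^{1/4}$: far below it, re-noising can raise the cost of recovery from one call to $e^{\Omega(n/r^2)}$ calls, and far above it, re-noising is harmless for every prior.
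\end{abstract}

\section{Introduction}

Many problems in computational imaging require content that the measurements do not determine. In box inpainting, for example, an entire region has to be supplied by the prior.

Plug-and-play (PnP) methods~\cite{pnp} represent the prior by a denoiser inside an optimization algorithm. Score-based diffusion models (SBDMs)~\cite{ddpm,sde} provide denoisers over a wide range of noise levels. Their reverse process turns these denoisers into an efficient sampler for essentially any prior~\cite{benton}.

Park et al.~\cite{sgpnp} proposed to obtain the same benefit without the reverse process. Their stochastic generative PnP (SGPnP) framework builds on SNORE~\cite{snore}. It re-noises the iterate before each call, anneals from a high noise level, and lets the conditioning level exceed the injected level by a ratio $r$. In experiments, it fills large holes about as well as diffusion solvers do. Its analysis gives saddle-point avoidance and stationarity. Later work extends stationarity to single-loop annealing and leaves open which stationary points are selected~\cite{hurault}.

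This raises a basic question: can re-noising take the place of reverse diffusion? We show that it cannot in general, even with an ideal denoiser and the best possible use of its outputs. We prove three results.

\begin{itemize}[leftmargin=*]
\item \textbf{Exponential separation for exact denoisers:} For every fixed $r$, there are inpainting problems in which reverse diffusion samples the hole with nearly linearly many calls, while every algorithm limited to re-noised calls needs exponentially many to reach a typical value of the MAP objective. The algorithm may use any schedule, memory and computation. The denoiser is exact up to exponentially small round-off, and the round-off can be removed for SGPnP iterations with subexponential coefficients.

\item \textbf{Growing ratios for approximate denoisers:} For some denoisers with superpolynomially small excess training loss, a superpolynomial separation persists for all $r\le n^{1/8}/\log n$.

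\item \textbf{A sharp threshold for denoising:} If $r\ll n^{1/4}$, there are denoising problems that one deterministic call solves, but in which $e^{cn/r^2}$ finite-precision re-noised calls do essentially no better than a linear filter. If $r\gg n^{1/4}$, one re-noised call matches one deterministic call for every prior.
\end{itemize}

These are asymptotic worst-case results with small constants. They limit what can be guaranteed for general priors, and do not contradict the performance observed on natural images.

\section{Background}

\noindent\textbf{Imaging Inverse Problems.} We observe $\y=\bm{A}\x+\bm{e}$, where $\x$ has prior $p$ and $\bm{e}\sim\N(\bm0,\eta^2\I)$. The maximum a posteriori (MAP) objective is $g+h$, with $g$ the negative log-likelihood and $h=-\log p$. Writing $p_\sigma=p*\N(\bm0,\sigma^2\I)$, the MMSE denoiser is
\[
\D(\uu;\sigma)=\E[\x\mid \x+\sigma\nn=\uu]=\uu+\sigma^2\nabla\log p_\sigma(\uu).
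\]

\medskip\noindent\textbf{Stochastic PnP Reconstruction.} Every variant of SGPnP uses the prior through calls of the form
\begin{equation}\label{eq:call}
\D(\uu_k;\cond_k),\qquad \uu_k=\z_k+\inj_k\nn_k,\qquad \nn_k\sim\N(\bm0,\I),
\end{equation}
where $\nn_k$ is drawn after $\z_k$ has been computed. The ratio $\cond_k/\inj_k$ is one in the main inpainting experiments of~\cite{sgpnp} and a larger constant in its MRI experiments. SNORE, RED-diff~\cite{reddiff}, score distillation~\cite{sds} and PnP-Flow~\cite{pnpflow} have the form~\eqref{eq:call} with ratio one, after rescaling. DiffPIR~\cite{diffpir} has a constant ratio whenever its fraction of fresh noise is fixed and positive. Convergence results for related annealed schemes appear in~\cite{hurault,lagier}.

\medskip\noindent\textbf{Reverse Diffusion.} We compare with the following standard sampler on $\R^n$. Let $\kappa=1/(n\log^2n)$ and $\sigma_k^{-2}=n^{-2}(1+\kappa)^k$. Starting from $\uu_0\sim\N(\bm0,\sigma_0^2\I)$, iterate
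\begin{equation}\label{eq:ddpm}
\uu_{k+1}=\frac{\uu_k+\kappa\,\D(\uu_k;\sigma_k)}{1+\kappa}+\sigma_{k+1}\sqrt{\frac{\kappa}{1+\kappa}}\;\nn_{k+1}
\end{equation}
until $\sigma_k^2\le1/n$. This takes $O(n\log^3n)$ calls. It also has the form~\eqref{eq:call}, but its ratio is about $\sqrt n\log n$, because almost all of the noise is carried over from the previous step.

\medskip\noindent\textbf{Lower Bounds for Diffusion Models.} Posterior sampling can be cryptographically hard for every algorithm~\cite{gupta}. Sampling the prior from unrestricted calls to sufficiently accurate scores has worst-case complexity $\widetilde\Theta(\sqrt n)$~\cite{xunprice,settling}. Neither result separates stochastic PnP from reverse diffusion.

\section{Proposed Framework}

\subsection{Re-Noised Methods}

We keep only the structure~\eqref{eq:call} and leave the rest of the algorithm free.

\begin{definition}\label{def:method}
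Let $r\ge1$. An \emph{$r$-re-noised method} is a randomized algorithm that accesses the prior only through calls~\eqref{eq:call}. It chooses $\z_k$, $\cond_k>0$, $\inj_k\ge0$ and its output $\hat\x$ as arbitrary measurable functions of $\y$, its own randomness, and all earlier denoiser inputs and outputs. The only constraint is
\[
\inj_k\ge\cond_k/r\qquad\text{whenever }\cond_k\in[1/5,3].
\]
\end{definition}

The definition allows dual variables, momentum, averaging, restarts and adaptive schedules. Calls outside the band $[1/5,3]$ need no injected noise, so deterministic refinement at low noise is also allowed. Rescaling the prior moves the band to any interval $[a,15a]$. Noise-free calls inside the band and derivatives of the denoiser are not covered.

The \emph{exact denoiser at precision $\rho$} returns $\D(\uu;\sigma)$ plus independent $\N(\bm0,\rho^2\I)$ round-off. This prevents an algorithm from reading unlimited information from the digits of one output.

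\subsection{Hard Priors}\label{sec:prior}

\noindent\textbf{One cluster.} Let $\omega$ be a large constant, $q=e^{-\omega^2/2}$ and $\varsigma=1/(100\omega)$. Split the $n$ coordinates into blocks $I_1,\dots,I_4$ of sizes
\[
n_1=n_2=\lceil q^3n/\omega\rceil,\qquad n_3=\lceil qn\rceil,\qquad n_4=n-n_1-n_2-n_3 .
\]
Let $\varphi_s$ be the $\N(0,s^2)$ density, and let
\[
\vartheta_s(x)=2\pi\sum_{k\in\mathbb Z}\varphi_s(x+2\pi k)=1+2\sum_{k\ge1}e^{-k^2s^2/2}\cos kx
\]
be its periodic version. Define
\begin{equation}\label{eq:L}
L_t(\ph)=\prod_{i\in I_1}\varphi_t(\phi_i)\prod_{i\in I_2}\varphi_{\sqrt{1+t^2}}(\phi_i)\prod_{i\in I_3}\vartheta_{\omega t}(\omega\phi_i)\prod_{i\in I_4}\vartheta_{2\omega t}(2\omega\phi_i).
\end{equation}
This is a probability density on
$\mathbb G=\R^{n_1+n_2}\times(\R/\frac{2\pi}{\omega}\mathbb Z)^{n_3}\times(\R/\frac{\pi}{\omega}\mathbb Z)^{n_4}$,
where lines carry Lebesgue measure and circles carry uniform probability measure. Smoothing $L_t$ with $\N(\bm0,\tau^2\I)$ gives $L_{\sqrt{t^2+\tau^2}}$.

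\medskip\noindent\textbf{The mixture.} Set $\log\lambda=\int L_1\log L_1$. A \emph{cluster} is a pair $\zeta=(\OO,\bm\psi)$ of an orthogonal matrix and a point of $\mathbb G$. Let $\Pi$ be a Poisson process of clusters with intensity $\mu=\lambda\,d\OO\,d\bm\psi$, where $d\OO$ is Haar probability measure. Let $\gamma$ be the $\N(\bm0,16\I)$ density. For a small $\varepsilon>0$, define
\begin{equation}\label{eq:prior}
w_t^\zeta(\m)=\frac{L_t(\OO^\top\m+\bm\psi)}{\lambda},\qquad W_t=\varepsilon+\sum_{\zeta\in\Pi}w_t^\zeta,\qquad p=\frac{\gamma\,W_\varsigma}{Z}.
\end{equation}
The normalizer has mean $\E Z=1+\varepsilon$, so it is almost surely finite. The prior $p$ is a countable mixture of Gaussians with covariances at least $(\varsigma^2/2)\I$. For a call $(\uu,\sigma)$, put
\begin{equation}\label{eq:coords}
\m=\frac{16\,\uu}{16+\sigma^2},\qquad \tau^2=\frac{16\,\sigma^2}{16+\sigma^2},\qquad t^2=\tau^2+\varsigma^2 .
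\end{equation}
Under $\gamma$, the denoising posterior is $\N(\m,\tau^2\I)$. Therefore
\begin{equation}\label{eq:D}
p_\sigma(\uu)=Z^{-1}\gamma_\sigma(\uu)\,W_t(\m),\qquad \D(\uu;\sigma)=\m+\tau^2\,\nabla W_t(\m)/W_t(\m).
\end{equation}

\noindent\textbf{Why re-noising fails.} A method can discover a cluster only near the level $t=1$, where a call returns one gradient of it. The cluster stands out there because of the faint periodic pattern in $I_3$, and the next injection erases this pattern. A long gradient step could restore it, but would overshoot in $I_1$. A jump to low noise is penalized by $I_4$, whose gradient is too weak to follow. The method therefore meets each cluster at most once. Block $I_2$ is used only in Theorem~\ref{thm:learned}.

\section{Theoretical Analysis}

\subsection{Exponential separation for inpainting}

Consider an image $(\x_O,\x_H)$ with $O(n)$ observed pixels and a hole $\x_H\in\R^n$, measured by $\y=\x_O+\bm e$. The prior is $p_O\otimes p$, where $p_O$ is arbitrary and known. The posterior of the hole is then $p$, and the hole contributes $h(\x_H)=-\log p(\x_H)$ to the MAP objective. In this setting conditioning causes no difficulty, and the method only has to generate.

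\begin{theorem}\label{thm:exact}
For every $r\ge1$ there is $c>0$ such that the following holds for all large $n$. There is a distribution over smooth, positive Gaussian-mixture densities $p$ on $\R^n$, each with second moment $O(n)$ and an associated threshold $h_\star$, such that, with the exact denoiser at precision $e^{-cn}$:
\begin{enumerate}[label=(\alph*)]
\item For each $p$, the true image satisfies $h(\x_H)\le h_\star$ with probability at least $1-e^{-cn}$.
\item For each $p$, reverse diffusion~\eqref{eq:ddpm} samples the posterior of the hole within total variation $o(1)$, using $O(n\log^3n)$ calls.
\item Every $r$-re-noised method with at most $e^{cn}$ calls returns an image with
\[
h(\hat\x_H)\ge h_\star+n
\]
with probability at least $1-e^{-cn}$ over the prior and the run.
\end{enumerate}
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. By averaging, every method fails on some fixed prior. Its output may be a local minimum of the MAP objective, but it lies in a region of exponentially small posterior probability. Saddle-point avoidance and annealing therefore cannot be strengthened into an efficient guarantee of plausible reconstruction for general priors.

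For linear $\bm A$, the ADMM, PGM and RED variants of SGPnP are affine in the past denoiser outputs. Such methods need no round-off assumption.

\begin{corollary}\label{cor:affine}
Consider an $r$-re-noised method with $K$ calls and noise levels fixed in advance. Suppose that each $\z_k$ and $\hat\x$ is an affine function of earlier denoiser outputs, with fixed coefficient matrices whose norms sum to at most $\Lambda$, and that $\inj_k\ge1/\Lambda$ for all $k$. If $K,\Lambda\le e^{o(n)}$, then on the priors of Theorem~\ref{thm:exact}, with the exact denoiser and no round-off, $h(\hat\x_H)\ge h_\star+n-1$ with probability $1-e^{-\Omega(n)}$.
\end{corollary}

The constant in Theorem~\ref{thm:exact} deteriorates quickly with $r$. The dependence becomes polynomial if the denoiser is only required to be accurate on its training distribution.

\begin{theorem}\label{thm:learned}
There is an absolute constant $c>0$ with the following property. Let $n$ be large, let $1\le r\le n^{1/8}/\log n$, and let $\varpi$ be any probability distribution of training noise levels. There is a distribution over pairs $(p,\widehat\D)$ satisfying
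\[
\int\E_{\uu\sim p_\sigma}\|\widehat\D(\uu;\sigma)-\D(\uu;\sigma)\|^2\,\varpi(d\sigma)\le e^{-cn/r^8},
\]
for which parts (a)--(c) of Theorem~\ref{thm:exact} hold with the denoiser $\widehat\D$, without round-off, and with $cn/r^8$ in place of $cn$.
\end{theorem}

Part (b) shows that $\widehat\D$ is good enough for reverse diffusion. A small training loss thus suffices for reverse diffusion, but not for any re-noised method in this range of $r$.

\subsection{A sharp threshold for denoising}

Park et al.\ observe that problems with informative measurements favor a large ratio. We analyze the simplest such problem, $\y=\x+\bm e$ in $\R^n$, and measure the squared error.

\begin{theorem}\label{thm:denoise}
There are absolute constants $c,C>0$ such that, for large $n$ and $1\le r\le n^{1/4}$, there are a noise level $\eta\in[1,2]$ and a distribution over priors for which each of the following holds with probability at least $1-Ce^{-cn/r^4}$:
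\begin{enumerate}[label=(\alph*)]
\item One deterministic call recovers the signal: $\|\D(\y;\eta)-\x\|\le e^{-cn/r^2}$.
\item Any given $r$-re-noised method with at most $e^{cn/r^2}$ calls to the exact denoiser at precision $e^{-cn/r^2}$ has $\|\hat\x-\x\|^2\ge0.99\,n$, while a scalar multiple of $\y$ has squared error at most $n$.
\end{enumerate}
Conversely, for every prior, denoiser $\widehat\D$, noise level $\eta$ and ratio $r$, the laws of $(\x,\widehat\D(\y+\frac\eta r\nn;\eta))$ and $(\x,\widehat\D(\y;\eta))$ differ by at most $\sqrt n/r^2$ in total variation.
\end{theorem}

The two parts meet at $r\asymp n^{1/4}$. Below this threshold, even averaging over $e^{cn/r^2}$ independent injections can fail to recover the information that re-noising hides.

\section{Conclusion}

Re-noising at a fixed ratio does not inherit the guarantees of reverse diffusion, even with ideal denoisers at all noise levels. A black-box PnP method that is efficient for general priors must make some calls at intermediate noise levels in which fresh noise is a vanishing fraction of the conditioning noise. For denoising, the critical ratio is $n^{1/4}$. For generation with approximate denoisers, it lies between $n^{1/8}$ and $n^{1/2}$ up to logarithms, and we have not determined it. It also remains open which properties of natural images let a fixed ratio work in practice.

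\appendix
\section{Detailed Proofs}\label{app:proofs}

The constant $\omega$ is fixed in Lemma~\ref{lem:noreturn}, and $n$ is large. Positive constants $c,C$ may depend on $\omega$ and change between occurrences. The denoiser of $p_O\otimes p$ acts separately on the two parts, so we let the method simulate the observed part and consider only the hole.

By~\eqref{eq:coords}, a call is a \emph{query} $(\m,t)$ with $t\in[\varsigma,5]$. At a given query, write $\ph=\OO^\top\m+\bm\psi$, $w=w_t^\zeta(\m)$ and $F=(w,\nabla w)$. For a threshold $\beta\in[e^{-n},1]$, let $\HH=\{\zeta:w\ge\beta\}$ be the set of \emph{heavy} clusters. We use five elementary facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item The measure $w\,d\mu$ is a probability measure. Under it, $\OO$ is Haar distributed and $\ph$ is independent with density $L_t$. In particular, $\mu(\HH)\le1/\beta$. Since $L_t$ is even, $\int_{\HH^c}F\,d\mu=(\ell_t,\bm0)$ for some $\ell_t\in[0,1]$.

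\item Let $T$ be the squared norm of $\ph$ on $I_1\cup I_2$. By~\eqref{eq:L}, $\log w\le Cn-cT$ and $\|\nabla\log w\|^2\le C(n+T)$. Hence $\|\nabla w\|\le C\sqrt n\,w$ on $\HH$, and $\|F\|\le C\sqrt n\,w^{3/4}$ when $w\le1$. It follows that $\int_{\HH^c}\|F\|^2d\mu\le Cn\beta^{1/2}$.

\item If $t\in[1/4,2]$, then $\cond\in[1/5,3]$. In that band, $\m$ contains fresh Gaussian noise of standard deviation at least $1/(8r)$. Its distance from any line fixed before the injection is then at least $\sqrt n/(16r)$, except with probability at most $\PP(\chi^2_{n-1}\le n/4)\le e^{-n/4}$. Here we use that a Gaussian gives the most mass to a ball centered at its mean.

\item A Poisson sum $\sum_{\zeta\in\Pi}f(\zeta)$ has mean $\int f\,d\mu$ and total variance $\int\|f\|^2d\mu$. For $f\ge0$, the Mecke formula~\cite[Theorem~4.1]{last} states that $\E\sum_{\zeta\in\Pi}f(\zeta,\Pi)=\int\E f(\zeta,\Pi\cup\{\zeta\})\,d\mu$.

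\item Two Gaussians with covariance $\rho^2\I$ and means at distance $d$ differ by at most $d/\rho$ in total variation. If $\bm\Sigma\succeq s^2\I$, then $\N(\bm0,\bm\Sigma)$ and $\N(\bm0,\bm\Sigma+\theta s^2\I)$ differ by at most $\theta\sqrt n$. Both follow from Pinsker's inequality.
\end{enumerate}

The first lemma shows that clusters can be discovered only near $t=1$.

\begin{lemma}\label{lem:window}
Let $0<\delta\le1/2$. If $|t-1|\ge\delta$, then $\mu(\HH)\le\beta^{-2}e^{-c\delta^2n}$. If $t\ge1+\delta$, then also $\int_\HH w\,d\mu\le\beta^{-1}e^{-c\delta^2n}$.
\end{lemma}

\begin{proof}
We have $\int w^{1+s}d\mu=\lambda^{-s}\int L_t^{1+s}$. For each one-dimensional factor $l_t$ of $L_t$,
\[
\log\int l_t^{1+s}=s\int l_t\log l_t+O(s^2),
\]
uniformly for $|s|\le1/2$ and $t\in[1/2,3/2]$. The derivative of $\int l_t\log l_t$ in $t$ is $-t$ times the Fisher information of $l_t$, so it is at most $-c$ on this interval. For a small constant $c'$, taking $(t,s)=(1\pm\delta,\pm c'\delta)$ therefore gives $\int w^{1+s}d\mu\le e^{-c\delta^2n}$.

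By Jensen's inequality, $\int L_t^{1+s}$ is nonincreasing in $t$ for $s>0$ and nondecreasing for $-1<s<0$. The bound thus extends to $t\ge1+\delta$ and $t\le1-\delta$, respectively. Finally, $\bm1_\HH\le\beta^{-2}w^{1+s}$, and $w\bm1_\HH\le\beta^{-1}w^{1+s}$ when $s>0$.
\end{proof}

The next lemma is the main step. No multiple of one gradient compensates for re-noising, whatever noise level is used next.

\begin{lemma}\label{lem:noreturn}
Let $\omega$ be sufficiently large in terms of $r$, and let $|t-1|\le\omega^{-2}$. Draw $\ph\sim L_t$, put $\vv=\nabla\log L_t(\ph)$, and draw $\bxi$ uniformly from the sphere of radius $\sqrt n$ in $\vv^\perp$. With probability at least $1-e^{-cn}$,
\[
L_{t'}(\ph+\alpha\vv+b\bxi)\le\lambda\,e^{-q^3n/6}
\]
holds simultaneously for all $\alpha\in\R$, $b\ge0$ and $t'\in[\varsigma,5]$ such that $b\ge1/(16r)$ or $t'\notin[1/4,2]$.
\end{lemma}

\begin{proof}
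In this proof, $C_0$ denotes absolute constants. Put $Q=1+\alpha^2+b^2$.

\emph{Step 1: periodic factors.} For $s\ge1/100$, let $a_s=e^{-s^2/2}$ and $f_s=\log\vartheta_s$. With integrals taken over the uniform probability measure on the circle,
\begin{equation}\label{eq:theta}
\|\vartheta_s-1\|_\infty+\|f_s\|_\infty+\|f_s'\|_\infty\le C_0a_s,\qquad \int f_s\le-\frac{a_s^2}2,\qquad\int\vartheta_sf_s\ge\frac{a_s^2}2 .
\end{equation}
The first bound follows from the Fourier series for large $s$, and from positivity and compactness for bounded $s$. The other two follow from Pinsker's inequality, since $\|\vartheta_s-1\|_1\ge\int\vartheta_s\cos=a_s$. Consequently, for large $\omega$,
\begin{equation}\label{eq:lambda}
q^3n/3\le n_3q^2/2-C_0n_1\le\log\lambda\le C_0qn .
\end{equation}

\emph{Step 2: one coordinate.} Let $P_j$ be the expected logarithm of one factor of $L_{t'}$ in block $I_j$, evaluated at $\phi_i+\alpha v_i+bG$, where $G$ is an independent standard normal variable. On $I_1$ we have $v_i=-\phi_i/t^2$, so
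\begin{equation}\label{eq:P1}
P_1=-\tfrac12\log(2\pi t'^2)-\frac{(t-\alpha/t)^2+b^2}{2t'^2}\le C_0\log\omega-\frac Q{150}.
\end{equation}
Here we used $\varsigma\le t'\le5$ and $(t-\alpha/t)^2\ge\alpha^2/3-2$. The factors in $I_2$ are at most one, and we drop them.

Consider a periodic block of frequency $\nu\in\{\omega,2\omega\}$. Write $a=a_{\nu t}$, $a'=a_{\nu t'}$, $d=e^{-\nu^2b^2/2}$ and $\bar f(x)=\E f_{\nu t'}(x+\nu bG)$. We claim that $\|\bar f'\|_\infty\le C_0a'd$. If $\nu b<1/100$, this holds because $d\ge1/2$. Otherwise it follows from~\eqref{eq:theta} and $\bar f'=f'_{\nu t'}*(\vartheta_{\nu b}-1)$, which holds because $f'_{\nu t'}$ has mean zero.

The angle $\nu\phi_i$ has density $\vartheta_{\nu t}$, so
\[
\E\bar f(\nu\phi_i)=\int\bar f+\int(\vartheta_{\nu t}-1)\big(\bar f-\bar f(0)\big)\le-\frac{a'^2}2+C_0aa'd .
\]
The gradient step changes this angle by $\nu|\alpha v_i|\le C_0\omega^2|\alpha|a$. Hence, for $j=3,4$,
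\begin{equation}\label{eq:Pj}
P_j\le-\frac{a'^2}2+C_0\omega^2aa'd\,(1+|\alpha|)\le-\frac{a'^2}4+C_0\omega^4a^2d^2Q .
\end{equation}
We also have $P_j\le C_0a'$ directly from~\eqref{eq:theta}.

\emph{Step 3: combining the blocks.} Since $|t-1|\le\omega^{-2}$, we have $a\le C_0q$ on $I_3$ and $a\le C_0q^4$ on $I_4$. As $n_4\ge n/2$, inequality~\eqref{eq:Pj} gives
\[
\frac{n_4}nP_4\le-\frac18q^{8t'^2}+C_0\omega^4q^8Q .
\]
For $I_3$, we use~\eqref{eq:Pj} when $t'\in[1/4,2]$, and $P_3\le C_0a'$ otherwise:
\[
\frac{n_3}nP_3\le
\begin{cases}
C_0q\le\frac18q^{1/2}\le\frac18q^{8t'^2},& t'<1/4,\\[2pt]
C_0q^3\omega^4e^{-\omega^2/(16r)^2}Q,& 1/4\le t'\le2,\\[2pt]
C_0q^5,& t'>2 .
\end{cases}
\]
For large $\omega$, the sum of the two periodic contributions is at most $q^3Q/(300\omega)$ in all three cases. Adding~\eqref{eq:P1} with weight $n_1/n\in[q^3/\omega,2q^3/\omega]$ gives
\begin{equation}\label{eq:pop}
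\frac{n_1P_1+n_3P_3+n_4P_4}n\le\frac{C_0q^3\log\omega}\omega-\frac{q^3Q}{300\omega}\le\frac{q^3}6-\frac{q^3Q}{300\omega}.
\end{equation}
This fixes $\omega$.

\emph{Step 4: uniform concentration.} Let $\G,\G'$ be independent standard Gaussian vectors. Generate $\ph$ by scaling the coordinates of $\G$, and generate $\bxi$ by projecting $\G'$ onto $\vv^\perp$ and normalizing. Gaussian and chi-square tail bounds give
\begin{equation}\label{eq:xi}
\PP(\|\bxi-\G'\|>\theta\sqrt n)\le Ce^{-c\theta^2n},\qquad 0<\theta\le1 .
\end{equation}
On block $I_j$, consider the 2-Wasserstein distance between the empirical law of $(G_i,G_i')$ and $\N(\bm0,\I_2)$. It is an $n_j^{-1/2}$-Lipschitz function of $(\G,\G')$, and its mean tends to zero. Fix $\theta\in(0,1)$. By Gaussian concentration and~\eqref{eq:xi}, with probability $1-e^{-c(\theta)n}$ the empirical law of $(G_i,\xi_i)$ is within $\theta$ of $\N(\bm0,\I_2)$ on every block.

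On $I_3$ and $I_4$, the logarithm of a factor is a $C\sqrt Q$-Lipschitz function of $(G_i,\xi_i)$. On $I_1$, it is a constant minus a quadratic form of norm at most $CQ$. On the event above, the block averages therefore differ from $P_1,P_3,P_4$ by at most $C\theta Q$, for all $(\alpha,b,t')$ at once. Choose $\theta$ so that $C\theta\le q^3/(300\omega)$. Then~\eqref{eq:pop} gives $\log L_{t'}(\ph+\alpha\vv+b\bxi)\le q^3n/6$, and~\eqref{eq:lambda} completes the proof.
\end{proof}

\begin{lemma}\label{lem:second}
There is $c_1\in(0,1)$ such that the following holds whenever $\beta^4\ge e^{-c_1n}$. Fix a query $(\m,t)$. For each cluster $\zeta$, let a second query $(\m',t')$ be generated from the value of $F$ at the first query and from randomness independent of $\zeta$. Assume that it is re-noised as in \textup{(F3)} whenever $t'\in[1/4,2]$. Then
\[
\int_\HH\PP\big(w_{t'}^\zeta(\m')>\beta^4\big)\,\mu(d\zeta)\le\beta^2 .
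\]
\end{lemma}

\begin{proof}
If $|t-1|>\omega^{-2}$, Lemma~\ref{lem:window} bounds the integral by $\beta^{-2}e^{-cn}$. Otherwise, use $d\mu\le\beta^{-1}w\,d\mu$ on $\HH$ and work under the probability measure of (F1).

Since $\nabla w=w\,\OO\vv$, the vector $F$ is a function of $(\ph,\OO\vv)$. Given this pair and the second query, $\OO$ is uniform among the orthogonal matrices that send $\vv$ to its known image. Write $\m'-\m=\alpha\,\OO\vv+\bm d$ with $\bm d\perp\OO\vv$, and put $b=\|\bm d\|/\sqrt n$. Then
\begin{equation}\label{eq:phase}
\OO^\top\m'+\bm\psi=\ph+\alpha\vv+b\bxi,
\end{equation}
where $(\ph,\bxi)$ has the law in Lemma~\ref{lem:noreturn}. If $b=0$, we draw $\bxi$ separately. By (F3), the condition of that lemma on $(b,t')$ fails with probability at most $e^{-n/4}$. So $w_{t'}^\zeta(\m')\le e^{-q^3n/6}$ except with probability $e^{-cn}$. Both cases give the claim for small $c_1$.
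\end{proof}

For the prior~\eqref{eq:prior}, we always take $\varepsilon=\beta^{1/40}$, with $\beta^4\ge e^{-c_1n}$ and $\beta\to0$. Define
\[
h_\star=\log Z+\tfrac n2\log(32\pi)-2n .
\]
Then $h(\x)=h_\star+2n+\|\x\|^2/32-\log W_\varsigma(\x)$. In particular,
\begin{equation}\label{eq:gap}
W_\varsigma(\x)\le e^n\quad\Longrightarrow\quad h(\x)\ge h_\star+n .
\end{equation}

\begin{lemma}\label{lem:prior}
With probability at least $3/4$ over $\Pi$, we have $Z\ge1/2$, $\E_p\|\x\|^2\le Cn$ and $p\{h>h_\star\}\le C\varepsilon$.
\end{lemma}

\begin{proof}
We have $Z=W_t(\bm0)$ for $t^2=16+\varsigma^2$. The clusters that are not heavy at this query contribute a sum with variance at most $\beta$. Its mean is $1-o(1)$ by Lemma~\ref{lem:window}, after decreasing $c_1$ if needed. Thus $Z\ge1/2$ with probability $1-o(1)$. Also, $\E[Z\,\E_p\|\x\|^2]=16(1+\varepsilon)n$.

Generate $\ph\sim L_\varsigma$ from a standard Gaussian vector $\G$. Keeping one term of each periodic sum gives
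\[
L_\varsigma(\ph)\ge100^{n-n_2}\,3^{-n_2}\,e^{-\|\G\|^2/2}.
\]
By~\eqref{eq:lambda}, this exceeds $\lambda e^{3n}$ when $\|\G\|^2\le2n$. Moreover, $h(\x)\le h_\star$ whenever $\|\x\|^2\le32n$ and some cluster has $w_\varsigma^\zeta(\x)\ge e^{3n}$. By (F1) and (F4),
\[
\E\big[Z\,p\{h>h_\star\}\big]\le\varepsilon+2\,\PP(\chi_n^2>2n)\le2\varepsilon .
\]
Markov's inequality completes the proof.
\end{proof}

The last lemma is the standard analysis of reverse diffusion~\cite{benton}, included for completeness.

\begin{lemma}\label{lem:ddpm}
Let $p$ be a mixture of Gaussians with covariances at least $c\I$ and with $\E_p\|\x\|^2\le Cn$. Suppose that at every level $\sigma_k$ of~\eqref{eq:ddpm}, the denoiser output is within $n^{-2}$ of $\D$ in mean squared norm under $p_{\sigma_k}$. Then the output law of~\eqref{eq:ddpm} is within $o(1)$ of $p$ in total variation.
\end{lemma}

\begin{proof}
Put $s_k=\sigma_k^{-2}$, and let $K$ be the last index. The process $s\x+\bm B_s$, with $\x\sim p$ and $\bm B$ a Brownian motion, is a diffusion whose drift is the posterior mean of $\x$. The sequence $s_k\uu_k$ is its Euler scheme. Let $M_k\le n/s_k$ be the MMSE at level $\sigma_k$. Since the posterior mean is a martingale, Girsanov's theorem bounds the relative entropy of the diffusion with respect to the scheme by
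\[
\frac{s_0}2\E_p\|\x\|^2+\frac\kappa2\sum_{k<K}s_k(M_k-M_{k+1})+\frac{s_K}{2n^2}.
\]
Summation by parts bounds the sum by $n(1+K\kappa)=O(n\log n)$, so the total is $O(1/\log n)$. Finally, $p_{\sigma_K}$ is within $C/\sqrt n$ of $p$ by (F5).
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:exact}}

Take $\beta^4=e^{-c_1n}$. Consider a method with $K\le1/\varepsilon$ calls and round-off at least $\varepsilon$.

\emph{Step 1: a surrogate run.} Let $w_k$, $F_k$ and $\HH_k$ refer to query $k$, and let $\EE_k=\HH_1\cup\dots\cup\HH_{k-1}$. The surrogate denoiser uses a cluster only the first time it is heavy. It forms
\begin{equation}\label{eq:surrogate}
(\widehat W_k,\widehat V_k)=(\varepsilon+\ell_{t_k},\bm0)+\sum_{\zeta\in\Pi\cap(\HH_k\setminus\EE_k)}F_k
\end{equation}
and returns $\m_k+\tau_k^2\widehat V_k/\widehat W_k$ plus round-off. We first analyze the method with this denoiser. We treat its output as a final query $(\m_{K+1},t_{K+1})=(\hat\x_H,\varsigma)$, which receives no answer.

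The process $\Pi$ can be generated during the run. Take independent copies $\Pi_1,\dots,\Pi_{K+1}$, use $\Pi_k$ on $\HH_k\setminus\EE_k$ for $k\le K$, and use $\Pi_{K+1}$ outside $\EE_{K+1}$. Poisson processes on disjoint sets are independent. By backward induction on $k$, the part of the union outside $\EE_k$ is Poisson with intensity $\mu$, given $\Pi_1,\dots,\Pi_{k-1}$ and all other randomness of the run. The case $k=1$ shows that the construction has the correct law.

\emph{Step 2: no cluster is revisited.} Fix $j<k\le K+1$ and condition on the run up to query $j$. Adding a point of $\HH_j\setminus\EE_j$ to $\Pi_j$ affects later queries only through its value of $F_j$. The Mecke formula and Lemma~\ref{lem:second} therefore give
\begin{equation}\label{eq:revisit}
\PP\big(\text{some }\zeta\in\Pi\cap(\HH_j\setminus\EE_j)\text{ has }w_k>\beta^4\big)\le\beta^2 .
\end{equation}
Lemma~\ref{lem:second} also applies to a second query that ignores $F$. This gives
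\begin{equation}\label{eq:overlap}
\E\,\mu\big(\HH_j\cap\{w_k>\beta^4\}\big)\le\beta^2 .
\end{equation}
By (F1), the expected number of points in $\Pi\cap\EE_k$ is at most $K/\beta$.

\emph{Step 3: the surrogate run fails.} Outside an event of probability $K\beta^2$, every cluster in $\Pi\cap\EE_{K+1}$ contributes at most $\beta^4$ to $W_\varsigma(\hat\x_H)$. These contributions have expected total at most $K\beta^3$. The remaining clusters have conditional expected total at most one. Hence
\begin{equation}\label{eq:output}
\PP\big(W_\varsigma(\hat\x_H)>e^n\big)\le K\beta^2+3e^{-n}.
\end{equation}

\emph{Step 4: the surrogate is accurate.} At query $k\le K$, the error $\Delta_k=(W,\nabla W)-(\widehat W_k,\widehat V_k)$ is
\[
\Delta_k=\sum_{\Pi\cap\EE_k}F_k+\Big(\sum_{\Pi\setminus\EE_{k+1}}F_k-\int_{\EE_{k+1}^c}F_k\,d\mu\Big)-\int_{\EE_k\setminus\HH_k}F_k\,d\mu .
\]
We bound the three terms using (F2). Outside the events in~\eqref{eq:revisit}, each summand of the first term has norm at most $C\sqrt n\beta^3$, for an expected total of at most $C\sqrt nK\beta^2$. Given the run up to query $k$, the second term is a centered Poisson sum over a subset of $\HH_k^c$, so its expected norm is at most $C\sqrt n\beta^{1/4}$. For the third term, split according to whether $w_k\le\beta^4$ and use~\eqref{eq:overlap}. Its expected norm is at most $C\sqrt nK\beta^2$. Since $\beta^{1/4}=\varepsilon^{10}$, Markov's inequality gives
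\[
\PP(\|\Delta_k\|>\varepsilon^6)\le C\sqrt n\,\varepsilon^4 .
\]
By (F2), $\|\widehat V_k\|\le C\sqrt n\,\widehat W_k$. Therefore
\begin{equation}\label{eq:ratio}
W\Big\|\frac{\nabla W}W-\frac{\widehat V_k}{\widehat W_k}\Big\|=\Big\|\nabla W-\widehat V_k+(\widehat W_k-W)\frac{\widehat V_k}{\widehat W_k}\Big\|\le C\sqrt n\,\|\Delta_k\| .
\end{equation}
Since $W\ge\varepsilon$, the exact and surrogate denoisers differ by at most $C\sqrt n\,\varepsilon^5$ whenever $\|\Delta_k\|\le\varepsilon^6$.

\emph{Step 5: coupling.} Given $\Pi$, run the method with both denoisers, coupling the answers maximally for as long as the histories agree. By Step~4 and (F5), the first disagreement occurs at call $k$ with probability at most $C\sqrt n\,\varepsilon^4$. Together with~\eqref{eq:output} and~\eqref{eq:gap}, this shows that the true run has $h(\hat\x_H)\ge h_\star+n$, except with probability $C\sqrt n\,\varepsilon^3$.

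Finally, condition $\Pi$ on the event in Lemma~\ref{lem:prior}, which at most doubles this probability. Define $c$ by $e^{-cn}=\sqrt\varepsilon$. This proves (a) and (c), and Lemma~\ref{lem:ddpm} gives (b). \qed

\subsection*{Proof of Corollary~\ref{cor:affine}}

Add $\G/n$ to the hole of the output, where $\G$ is an independent standard Gaussian vector. Compare the runs with and without round-off, conditioning on the round-off vectors. Given the same earlier denoiser inputs, the next input is Gaussian in both runs. The covariances agree, and the means differ by at most $\Lambda$ times the largest round-off norm. The same holds for the perturbed output. By (F5), the two perturbed outputs are within $e^{-cn+o(n)}$ in total variation. Theorem~\ref{thm:exact}(c) thus applies to the perturbed output without round-off, with exceptional probability $e^{-\Omega(n)}$.

The prior is a convolution with $\N(\bm0,(\varsigma^2/2)\I)$, so $\nabla^2h\preceq2\varsigma^{-2}\I$. By symmetry of $\G$, for every $\x$ we have $h(\x+\G/n)\le h(\x)+1$ with probability at least $1/3$. Hence $\PP(h(\hat\x_H)<h_\star+n-1)\le3e^{-\Omega(n)}$. \qed

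\subsection*{Proof of Theorem~\ref{thm:learned}}

Fix $\omega$ as in Lemma~\ref{lem:noreturn} for ratio one, so that all constants are absolute. Let $\delta=c_0/r^4$ and $\beta=e^{-c_2\delta^2n}$, for small constants $c_0$ and $c_2$. We choose $c_2$ so that $\beta^4$ exceeds $e^{-c_1n}$ and every bound $Ce^{-c\delta^2n}$ below. The assumption on $r$ makes $\varepsilon=\beta^{1/40}$ smaller than any power of $1/n$.

Call a cluster \emph{visible} at $(\m,t)$ if it is heavy, $t\le1+\delta$, and the mean squares of $\ph$ on $I_1$ and $I_2$ are within factors $1\pm\delta$ of $V_1=t^2$ and $V_2=1+t^2$, respectively. Define $\widehat\D$ as in~\eqref{eq:surrogate}, but summing over all visible clusters. Given $\Pi$, this is a fixed function of $(\uu,\sigma)$.

\emph{Accuracy.} Fix a query. The heavy clusters that are not visible have $w\,d\mu$-mass at most $\beta^3$. This follows from Lemma~\ref{lem:window} if $t>1+\delta$, and from chi-square tails otherwise. By (F2) and (F4), the error in $(W,\nabla W)$ has expected norm at most $C\sqrt n\,\varepsilon^{10}$. Writing $d=\|\widehat\D-\D\|$, we obtain $\E[Wd]\le Cn\varepsilon^{10}$ from~\eqref{eq:ratio}.

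Jensen's inequality gives $W\|\nabla W/W\|^3\le\sum_\Pi w\|\nabla\log w\|^3$. By (F1) and (F2), it follows that $\E[Wd^3]\le Cn^{3/2}$. The Cauchy--Schwarz inequality now yields $\E[Wd^2]\le\varepsilon^4$, and~\eqref{eq:D} gives
\[
\E\big[Z\,\E_{p_\sigma}\|\widehat\D-\D\|^2\big]\le\varepsilon^4\qquad\text{for every }\sigma .
\]
Average this over $\varpi$, and separately sum it over the levels of~\eqref{eq:ddpm}. With probability at least $1/2$, the event in Lemma~\ref{lem:prior} holds and both resulting losses are at most $\varepsilon$. We condition on this event at the end. It gives the accuracy claim and parts (a) and (b).

\emph{No cluster is visible twice.} Consider two queries as in Lemma~\ref{lem:second}, now with ratio $r$. We claim that the clusters visible at both have expected $\mu$-measure at most $\beta^2$. If $|t-1|>\delta$, this follows from Lemma~\ref{lem:window}. Otherwise, pass to $w\,d\mu$ at the cost of a factor $1/\beta$ and use~\eqref{eq:phase}.

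On $I_j$, $j=1,2$, the new phase is $(1-\alpha/V_j)\ph+b\bxi$. By~\eqref{eq:xi} and Gaussian tails, the empirical second-moment matrix of $(\phi_i/\sqrt{V_j},\xi_i)$ on $I_j$ is within $\delta$ of the identity in operator norm, except with probability $Ce^{-c\delta^2n}$. Visibility at the second query then forces
\[
-2\alpha+\alpha^2/V_j+b^2=t'^2-t^2+O(\delta),\qquad j=1,2 .
\]
Subtracting the two equations gives $\alpha^2=O(\delta)$, and hence $b^2=t'^2-t^2+O(\sqrt\delta)$. Since $t'\le1+\delta$, we obtain $b^2=O(\sqrt\delta)$ and $t'=1+O(\sqrt\delta)$. For small $c_0$, this means that $t'\in[1/4,2]$ and $b<1/(16r)$. By (F3), that event has probability at most $e^{-n/4}$, which proves the claim.

\emph{Conclusion.} Construct the surrogate run of the proof of Theorem~\ref{thm:exact} with visible sets in place of heavy sets. By the claim and the Mecke formula, no cluster is visible twice, except with probability $K^2\beta^2$. In that case the surrogate run equals the run with $\widehat\D$. The output query has $t'=\varsigma$, so Lemma~\ref{lem:second} applies to it for any ratio, and~\eqref{eq:output} still holds. For $K\le1/\varepsilon$, part (c) follows from~\eqref{eq:gap} after conditioning, with $e^{-cn/r^8}=\sqrt\varepsilon$. \qed

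\subsection*{Proof of Theorem~\ref{thm:denoise}}

The converse follows from (F5) with $\theta=r^{-2}$, applied conditionally on $\x$.

For (a) and (b), define $\delta$ by $8\delta=(16r)^{-2}$, and let $\varepsilon=e^{-\delta n/40}$. Since $\delta n\ge c\sqrt n$, polynomial factors in $n$ can be absorbed into powers of $\varepsilon$. Draw $\x_1,\dots,\x_{4^n}$ independently from $\gamma$, and let $p$ give mass $(1-\varepsilon)4^{-n}$ to each of them and mass $\varepsilon$ to $\gamma$. With $\m$ and $\tau$ as in~\eqref{eq:coords}, Bayes' rule gives
\begin{equation}\label{eq:code}
\D(\uu;\sigma)=\frac{\varepsilon\m+(1-\varepsilon)\sum_jw_j\x_j}{\varepsilon+(1-\varepsilon)\sum_jw_j},\qquad
\frac2n\log w_j=\frac{\|\x_j\|^2}{16n}-\log\tau^2-\frac{\|\x_j-\m\|^2}{n\tau^2}.
\end{equation}
Choose $\eta$ so that $\tau^2=1-2\delta$ at $\sigma=\eta$. Outside an event of probability $\varepsilon$, the signal is one of the drawn points, and by symmetry we take $\x=\x_1$. Let $\m_0=16\y/(16+\eta^2)$. Then $\x-\m_0\sim\N(\bm0,(1-2\delta)\I)$ is independent of $\y$. Put $R_0^2=\|\x-\m_0\|^2/n$. Except with probability $Ce^{-c\delta^2n}$,
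\begin{equation}\label{eq:typical}
\Big|\frac{\|\x\|^2}{16n}-1\Big|\le\frac\delta2,\qquad 1-3\delta\le R_0^2\le1-\delta,\qquad\max_j\|\x_j\|\le C\sqrt n .
\end{equation}
In particular, the linear estimate $\m_0$ has squared error at most $n$.

\emph{Part (a).} At the call $(\y,\eta)$,
\[
\frac2n\log w_1\ge1-\frac\delta2+2\delta-\frac{1-\delta}{1-2\delta}\ge\frac\delta4 .
\]
Given $(\x,\y)$, the mean of $\sum_{j\ge2}w_j\|\x_j-\x\|$ is at most the mean distance from $\x$ to a draw from $\N(\m_0,(1-2\delta)\I)$, which is at most $2\sqrt n$. By~\eqref{eq:code} and Markov's inequality, $\|\D(\y;\eta)-\x\|\le e^{-\delta n/16}$, except with a further probability $C\sqrt n\,e^{-\delta n/16}$.

\emph{Part (b).} Consider $K\le1/\varepsilon$ calls with round-off at least $\varepsilon$. Run the method with a surrogate denoiser that omits $j=1$ from~\eqref{eq:code}. This run is independent of $\x-\m_0$. For a query point $\m$, or for $\m=\hat\x$, put $b^2=\|\m-\m_0\|^2/n$ and $R^2=\|\m-\x\|^2/n$. Then
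\[
R^2=R_0^2+b^2-2bR_0\chi,
\]
where $\chi$ is distributed as one coordinate of a uniform unit vector. We have $\chi\le1/(128r)$ except with probability $e^{-\delta n/16}$. By a union bound, we may assume this for all $K+1$ points, together with~\eqref{eq:typical} and the conclusion of (F3) for a line through $\m_0$. Minimizing over $b$ gives $R^2\ge0.99$ for all these points, including the output.

It remains to compare the two denoisers. Maximizing~\eqref{eq:code} over $\tau$ gives $w_1\le e^{\delta n/4}R^{-n}$. For a call in the band, $b\ge1/(16r)$, so $R^2\ge R_0^2+\frac34b^2\ge1+3\delta$ and $w_1\le e^{-\delta n/2}$. For a call outside the band, $\tau<1/5$ or $\tau>12/5$, and~\eqref{eq:code} with $R^2\ge0.99$ gives $w_1\le e^{-n/4}$.

The two denoisers differ by at most $(w_1/\varepsilon)\sqrt n\,(R+C)$. This is at most $C\sqrt n\,\varepsilon^{19}$, by the last two bounds when $R\le2$ and by $w_1\le e^{\delta n/4}R^{-n}$ when $R>2$. By (F5), the runs can be coupled to agree, except with a further probability $C\sqrt n\,\varepsilon^{17}$. \qed

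\section{Relation to Prior Work}

The closest earlier result is the lower bound of Xun and Price~\cite{xunprice}, complemented by Chen et al.~\cite{settling}. They use random codebooks and a likelihood cutoff to show that an uninformed call is useful only in a window of noise levels of width about $n^{-1/2}$. This window is related to the collapse transition of~\cite{biroli}, and the averaging of light components is a form of soft covering~\cite{hanverdu}. Lemma~\ref{lem:window} and our heavy--light split follow these ideas. Theorem~\ref{thm:denoise} uses Shannon's Gaussian codebook~\cite{shannon}, and its exponent comes from the same window width.

In those lower bounds, the cost lies in finding a codeword, and it is polynomial. In Theorems~\ref{thm:exact} and~\ref{thm:learned}, the window is known and the cost lies in using a cluster a second time. The new ingredients are the clusters~\eqref{eq:L}, the proof that re-noising prevents a second visit, and the transfer of this fact to the exact denoiser. Hiding structure behind a random rotation is standard in oracle lower bounds~\cite{woodworth}, and Gaussians with hidden periodic directions appear as hard instances in~\cite{clwe}. The ratio $r$ and the aim of avoiding reverse diffusion come from~\cite{sgpnp}.

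\end{document}
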